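\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1 step.}}
\allowdisplaybreaks

\begin{document}

\title{$\cX$--Armed Bandits with Regret Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that, near each of its maxima $x^*$, the mean payoff of a bandit problem in $\R^D$ decreases like $\|x-x^*\|^\alpha$, up to a factor $\kappa^\alpha$. The regret then grows like $\sqrt n$ in every dimension, but the known bounds multiply this rate by a constant exponential in $D$. We ask for which norms and which $\kappa$ this constant can be polynomial. For every norm, we characterize the minimax constant by a geometric quantity. The constant is always polynomial when $\kappa-1=O(\ln D/D)$ and always exponential when $\kappa>3$, and both limits are attained. In particular, for the supremum norm it is $O(\sqrt{D\ln D})$ for each $\kappa<3$ and jumps to about $2^{D/2}$ at $\kappa=3$. For $\ell_p$ with $2\le p<\infty$, it is polynomial if and only if $\kappa-1=O((\ln D/D)^{1/p})$. For the Euclidean norm we also find its exact growth rate, $((\kappa+1/\kappa)/2)^{D/2+o(D)}$, by coupling two stochastic localization processes. No concavity or continuity is assumed.
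\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a decision maker repeatedly selects an arm and observes a noisy reward. The regret compares the rewards collected with those of the best arm. When the arms are vectors of $D$ continuous parameters and the mean payoff is merely Lipschitz, the worst-case regret after $n$ rounds is of order $n^{(D+1)/(D+2)}$, which is nearly linear for large $D$.

Bubeck, Munos, Stoltz and Szepesv\'ari \cite{BMSS} found a simple condition that removes $D$ from the exponent. Suppose that the mean-payoff function $f$ satisfies
\begin{equation}\label{eq:sand}
b\,\|x-x^*\|^\alpha\;\le\; f(x^*)-f(x)\;\le\; b\,\bigl(\kappa\|x-x^*\|\bigr)^\alpha
\end{equation}
near each of its maxima $x^*$. We call $\kappa\ge1$ the \emph{distortion}. Their strategy, hierarchical optimistic optimization (HOO), then has regret of order $\sqrt n$ up to logarithms. The dimension reappears as a multiplicative constant $e^{O(D)}$, which they attribute to the need for a global search \cite[Example~5]{BMSS}.

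A global search, however, is carried out only once, so it accounts for an additive term. The constant in front of $\sqrt n$ measures a different cost, that of halving the distance to a maximum that has already been roughly located. This raises the question studied here: \emph{for which norms and which distortions is the constant in front of $\sqrt n$ polynomial in the dimension?}

The rate in $n$ depends neither on the norm nor on $\kappa$. The answer to this question depends strongly on both.
\begin{center}
\begin{tabular}{ll}
\toprule
Norm & The constant is polynomial in $D$ if and only if\\
\midrule
least favorable norm & $\kappa-1=O(\ln D/D)$\\
Euclidean norm & $\kappa-1=O(\sqrt{\ln D/D})$\\
$\ell_p$, with $2<p<\infty$ & $\kappa-1=O((\ln D/D)^{1/p})$\\
$\ell_\infty$, a most favorable norm & $\kappa<3$ \ (for fixed $\kappa$)\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Relation to the literature.}
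Rates of order $\sqrt n$ under conditions like \eqref{eq:sand} go back to \cite{AOS,KSU,BMSS}. The closest work is that of Liu, Shu and Wang \cite{LSW}, who call these functions nondegenerate. On metric spaces of doubling dimension $d$ they obtain regret $\widetilde O(A_+^d\sqrt n)$, and they exhibit a space on which $\Omega(A_-^d\sqrt n)$ is necessary, with different constants $A_\pm$. We go further in three ways.
\begin{description}
\item[(i)] We characterize the constant for each norm separately, up to polynomial factors and a relative change of $1/D$ in $\kappa$.
\item[(ii)] We show that the exponential dependence can disappear, and locate the thresholds in the table.
\item[(iii)] In Euclidean space we determine the base of the exponential for every $\kappa$.
\end{description}
Section~\ref{sec:disc} discusses other related work and the origin of our tools.

\paragraph{Outline.}
Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:strat} describes the strategy. Section~\ref{sec:main} states the assumptions and the results, which are discussed in Section~\ref{sec:disc}. The proofs are in the Appendix.

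\section{Problem setup}\label{sec:setup}

Let $D\ge2$ and let $\|\cdot\|$ be a norm on $\R^D$, with closed balls $B(x,t)$. The Euclidean norm is written $|\cdot|$. The set of arms is a bounded measurable set $\cX\subset\R^D$. An environment assigns to each arm $x$ a distribution on $[0,1]$ with mean $f(x)$, where $f$ is measurable.

In round $t$ a strategy selects $X_t\in\cX$, based on the past and possibly at random, and receives a fresh draw from the distribution of $X_t$. With $f^*=\sup f$, its regret is
\[
R_n=\sum_{t=1}^n\bigl(f^*-f(X_t)\bigr).
\]
The horizon $n$ is known. The doubling trick removes this requirement and changes the leading terms below only by a constant factor.

\section{The strategy of location by distance tests (LDT)}\label{sec:strat}

If $f^*$ were known, \eqref{eq:sand} would turn an estimate of $f(x)$ into an estimate of $\|x-x^*\|$ within a factor of about $\kappa$. Our strategy uses the arms in this way, including arms that it knows to be suboptimal. We first isolate the underlying noiseless problem. Let $\theta=2^{-1-1/\alpha}/\kappa$.

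A point $y\in B(0,1)$ is hidden. A \emph{test} is a pair $(x,t)$, and its answer is ``near'' or ``far''. The answer ``far'' is \emph{$\lambda$--correct} if $\|x-y\|>t$. The answer ``near'' is $\lambda$--correct if $\|x-y\|\le\lambda t$.

\begin{definition}[Search]
A search with parameters $(\lambda,Q,\Lambda,\tau)$, where $Q,\Lambda\ge1$ and $\tau>0$, is an adaptive procedure with the following properties. Whatever the answers, it makes at most $Q$ tests, all with $\|x\|\le\Lambda$ and $t\ge\tau$, and lists at most $Q$ points of $B(0,\Lambda)$. If all answers are $\lambda$--correct, some listed point is within $\theta$ of $y$.
\end{definition}

\begin{example}\label{ex:sup}
Consider the supremum norm and $1<\lambda<3$. Let $\zeta=(3-\lambda)/(1+\lambda)$, so that $\lambda(1+\zeta)=3-\zeta$. Suppose that $y$ lies in the cube $B(w,\rho)$. For each coordinate $j$, make the test $\bigl(w+2\rho e_j,\,(1+\zeta)\rho\bigr)$.

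The distance from the tested point to $y$ equals $w_j+2\rho-y_j$, since this number is at least $\rho$ and the other coordinates differ by at most $\rho$. Hence ``far'' gives $y_j<w_j+(1-\zeta)\rho$, while ``near'' gives $y_j\ge w_j-(1-\zeta)\rho$. After $D$ tests, $y$ is confined to a subcube of radius $(1-\zeta/2)\rho$.

Start from $B(0,1)$, repeat until the radius is at most $\theta$, and list the last center. This is a search with $\Lambda=2$, $\tau=\theta$ and $Q=D\lceil(2/\zeta)\ln(1/\theta)\rceil$.
\end{example}

The inputs of LDT are $b,\alpha,\kappa$, the radius $\delta$ within which \eqref{eq:sand} holds, and a search with $\lambda>\kappa$. Set
\begin{gather*}
\xi=\tfrac14\min\bigl\{2^{-\alpha},(\lambda^\alpha-\kappa^\alpha)\tau^\alpha\bigr\},\qquad
\bar Q=\frac{4Q\kappa^\alpha}{\xi},\qquad
\eps_*=\frac1\xi\sqrt{\frac{\bar Q\ln\bar Q}{n}},\\
r_k=\frac{2^{-k}\delta}{2\Lambda+1},\qquad \eps_k=b\,r_k^\alpha,\qquad
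n_k=\left\lceil\frac{\ln(2\bar Q\,\eps_k^2/\eps_*^2)}{2\xi^2\eps_k^2}\right\rceil .
\end{gather*}

\noindent\textbf{Initialization.} Play each point of a finite $\theta r_0$--net of $\cX$ often enough that, with probability at least $1-1/n$, all empirical means are accurate within $\xi\eps_0$. Let $z_0$ be the empirically best point.

\medskip\noindent\textbf{Phase $k=0,1,\dots$, as long as $\eps_k>\eps_*$.} Each estimate $\widehat f(x)$ below is the average of $n_k$ fresh rewards of arm $x$.
\begin{enumerate}
\item Compute $\widehat f(z_k)$. Form the guesses $g=\widehat f(z_k)+j\xi\eps_k$ of $f^*$, for $j=0,\dots,\lceil\kappa^\alpha/\xi\rceil$.
\item For each guess $g$, run the search. Answer ``near'' to the test $(x,t)$ if and only if
\[
g-\widehat f(z_k+r_kx)\le\bigl((\kappa t)^\alpha+2\xi\bigr)\eps_k .
\]
\item Compute $\widehat f(z_k+r_kx)$ for $x=0$ and for all listed points $x$. Let $z_{k+1}$ be the empirically best of these arms.
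\end{enumerate}
After the last phase, the current center is played until round $n$. A requested point outside $\cX$ is replaced by an arbitrary arm. Each phase uses at most $\bar Q$ estimates.

\paragraph{Computational complexity.}
With the search of Example~\ref{ex:sup}, LDT needs $O(D)$ operations per round after its initialization. The search that we use for general norms is not claimed to be computationally efficient.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Fix $\alpha,b,\delta>0$ and $\kappa\ge1$. To leave room for the lower bounds, we suppose that $\cX$ contains a ball of radius $2\delta$ and that $b(\kappa\delta)^\alpha\le1/4$. Let $\cF$ be the class of environments whose mean payoff attains its supremum and satisfies the following two assumptions.
\begin{description}
\item[A1.] For each maximizer $x^*$, the ball $B(x^*,\delta)$ is contained in $\cX$ and \eqref{eq:sand} holds on it.
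\item[A2.] Outside the union of these balls, $f\le f^*-b\delta^\alpha$.
\end{description}
This is a quantitative version of the setting of \cite[Section~5.1]{BMSS}, with interior maxima. We study the \emph{minimax constant}
\[
\Gamma=\limsup_{n\to\infty}\ \frac1{\sqrt n}\ \inf_{\text{strategies}}\ \sup_{\cF}\ \E[R_n].
\]
All our lower bounds also hold for the limit inferior.

Throughout, $\kappa\le\kappa_0$ for an arbitrary fixed $\kappa_0$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\alpha$ and $\kappa_0$. They never depend on $D$, $\cX$, $b$ or $\delta$.

\subsection{Upper bound for the regret of LDT}

\begin{theorem}[Regret of LDT]\label{th:ldt}
For every search with $\lambda>\kappa$, every environment in $\cF$ and all $n\ge2$,
\[
\E[R_n]\le C\,\frac{\Lambda^\alpha}{\xi}\sqrt{n\,\bar Q\ln\bar Q}+C'\ln n .
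\]
The last term is the cost of the initialization. The constant $C'$ may depend on all parameters, but not on $n$ or on the environment.
\end{theorem}

\subsection{A geometric characterization of the minimax constant}

The obstacle to a fast search is a distribution of the hidden point that looks like a thin shell from every viewpoint.

\begin{definition}[Shell number]
Let $\omega\in(0,1]$. A probability measure $\pi$ on $\R^D$ is \emph{$(\kappa,\omega)$--flat} if for every $x\in\R^D$ there is $a>0$ such that
\[
\pi\{y:\ a\le\|x-y\|\le\kappa a\}\ge1-\omega .
\]
The \emph{shell number} $N(\kappa)$ of the norm is the supremum of $1/\omega$ over all $\omega$ for which a finitely supported $(\kappa,\omega)$--flat measure exists.
\end{definition}

The next result shows that there is no other obstacle.

\begin{theorem}[Characterization]\label{th:char}
For every norm,
\[
c\,(\kappa-1)^{2\alpha}\max\{D,N(\kappa)\}\;\le\;\Gamma^2\;\le\;C\,D^{2\alpha+6}\,N\bigl((1+1/D)\kappa\bigr).
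\]
\end{theorem}

\subsection{The range of possible thresholds}

\begin{theorem}[Arbitrary norms]\label{th:all}
For every norm,
\[
c\,(\kappa-1)^{2\alpha}\Bigl(\frac{\kappa-1}2\Bigr)^D\le\Gamma^2\le C\,D^{2\alpha+9}\Bigl(\frac{\kappa+1}2\Bigr)^D .
\]
\end{theorem}

Thus $\Gamma$ is always polynomial in $D$ when $\kappa-1=O(\ln D/D)$, and always exponential for fixed $\kappa>3$. Neither range can be enlarged, except possibly by the endpoint $\kappa=3$.

\begin{theorem}[The two extremes]\label{th:ext}\leavevmode
\begin{enumerate}
\item[(a)] For the supremum norm and $1<\kappa<3$,
\[
c\,D\le\Gamma^2\le C\,D\ln D,
\]
with constants depending only on $\alpha$ and $\kappa$. For $\kappa\ge3$, on the other hand, $\Gamma^2\ge c\,2^D$.
\item[(b)] For all $D$ and $\kappa\in(1,2]$, there is a norm on $\R^D$ for which
\[
\Gamma^2\ge c\,(\kappa-1)^{2\alpha+1}e^{c(\kappa-1)D}.
\]
\end{enumerate}
\end{theorem}

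\subsection{The Euclidean and $\ell_p$ norms}

\begin{theorem}[Euclidean norm]\label{th:euc}
Let $\chi=(\kappa+1/\kappa)/2$. For the Euclidean norm and every $\gamma>0$,
\[
c\,(\kappa-1)^{2\alpha}\chi^D\le\Gamma^2\le D^{C}\chi^{(1+\gamma)D},
\]
where $C$ also depends on $\gamma$. In particular, for fixed $\kappa>1$,
\[
\lim_{D\to\infty}\Gamma^{2/D}=\frac{\kappa+1/\kappa}{2}.
\]
\end{theorem}

The lower bound comes from the uniform measure on a sphere. The main work is to show that no measure is substantially flatter than this one.

\begin{theorem}[$\ell_p$ norms]\label{th:lp}
Let $2\le p<\infty$ and $1<\kappa\le2$. For the $\ell_p$ norm, with constants that also depend on $p$,
\[
c\,(\kappa-1)^{2\alpha}e^{c(\kappa-1)^pD}\le\Gamma^2\le D^Ce^{C(\kappa-1)^pD}.
\]
Hence, along a sequence of distortions $\kappa_D\in(1,2]$, the constant $\Gamma$ is polynomially bounded in $D$ if and only if $\kappa_D-1=O((\ln D/D)^{1/p})$.
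\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{The example of quadratic maxima}

Take $\alpha=2$ and the supremum norm. The bound computed for HOO in \cite[Example~5]{BMSS} exceeds $128^{D/4}\sqrt{n\ln n}$, even though $\kappa=1$ there. For interior maxima, Theorem~\ref{th:ext} gives a leading term $O(\sqrt{nD\ln D})$ whenever the ratio of the two sides of \eqref{eq:sand} is a fixed number smaller than $9$. Such a function may be discontinuous and may have local maxima at all scales. When the ratio equals $9$, every strategy suffers $\Omega(2^{D/2}\sqrt n)$.

For the Euclidean norm, every fixed ratio larger than $1$ is exponentially costly, but the base may be small. At ratio $2$ we get $\Gamma=(9/8)^{D/4+o(D)}$, whose base is about $1.03$.

These gains have two limitations. First, LDT uses both inequalities in \eqref{eq:sand}, whereas HOO is tuned with the right-hand one only. Second, the constant $C'$ in Theorem~\ref{th:ldt} is exponential in $D$, since it pays for the global search. If an arm within $r_0$ of a maximizer is supplied, the initialization can be skipped and the bound holds with $C'=0$.

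\subsection{Relation to previous works}

The bounds of \cite{KSU,BMSS,LSW}, and the instance-dependent refinement \cite{PP}, come from covering near-optimal regions by small balls. Such covers have size exponential in $D$. Polynomial constants are known for concave payoffs \cite{AFHKR}.

The optimization of an unknown convex function from erroneous values is studied in \cite{BLNR,SV,LR}. The error scales $1/D$ and $1/\sqrt D$ already appear in those papers, as does the use of concentration of measure to hide an optimum. Here the reference function is known up to translation, and we determine how its shape governs the error that can be tolerated. Moran and Nesterova \cite{MN} study the location of a point from approximate distances. Their subject is the limiting accuracy and the convergence to it, rather than the dependence on the dimension.

Several of our tools are borrowed. The general search is a form of generalized binary search. It is close in spirit to Dasgupta's splitting index \cite{Das} and to Indyk's alternative between a dense ball and a good cut in $\ell_\infty$ \cite{Ind}. The lower bound combines the change of measure of \cite{ACFS} with a local modification of a reference function, as in \cite{LSW}. The norm in Theorem~\ref{th:ext}(b) is the one underlying the square-root Lasso \cite{BCW}. The proof of Theorem~\ref{th:euc} uses a variant of Eldan's stochastic localization \cite{Eld}, its interpretation as a Gaussian channel \cite{EM}, and a coupling by opposite noises.

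\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:ldt} (regret of LDT)}

Call the initialization, or phase $k$, \emph{accurate} if all its estimates have error at most $\xi\eps_0$, respectively $\xi\eps_k$. By Hoeffding's inequality, phase $k$ is inaccurate with conditional probability at most $(\eps_*/\eps_k)^2$. The initialization and its possible failure cost at most $C'\ln n$.

\step{First} Suppose that the initialization is accurate. Some net point is within $\theta r_0$ of a maximizer, so its gap $f^*-f$ is at most $(\kappa\theta)^\alpha\eps_0=2^{-\alpha}\eps_0/2$. The gap of $z_0$ is therefore at most
\[
2^{-\alpha}\eps_0/2+2\xi\eps_0\le2^{-\alpha}\eps_0<b\delta^\alpha .
\]
By A2 and then A1, $z_0$ is within $r_0/2$ of some maximizer $x^*$.

\step{Second} Suppose that $\|z_k-x^*\|\le r_k$. Whatever happens later, all arms played from then on are within $(2\Lambda+1)r_k\le\delta$ of $x^*$. They satisfy \eqref{eq:sand} and have gap at most $G\eps_k$, where $G=(\kappa(2\Lambda+1))^\alpha$.

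Suppose also that phase $k$ is accurate, and let $y=(x^*-z_k)/r_k$. One of the guesses is within $\xi\eps_k$ of $f^*$. For this guess, $\|x-y\|\le t$ forces the answer ``near''. Conversely, ``near'' implies
\[
\|x-y\|^\alpha\le(\kappa t)^\alpha+4\xi\le(\lambda t)^\alpha .
\]
All answers are thus $\lambda$--correct, and some listed point is within $\theta$ of $y$. As in the first step, the gap of $z_{k+1}$ is at most $2^{-\alpha}\eps_k$, so that $\|z_{k+1}-x^*\|\le r_{k+1}$.

\step{Third} We count separately the phases up to the first inaccurate one, the rounds after it, and the final rounds when all phases are accurate. Their total expected regret is at most
\[
G\sum_{k:\,\eps_k>\eps_*}\Bigl(\bar Qn_k\eps_k+\frac{n\eps_*^2}{\eps_k}\Bigr)+Gn\eps_*
\le CG\Bigl(\frac{\bar Q\ln\bar Q}{\xi^2\eps_*}+n\eps_*\Bigr),
\]
because $(\eps_k)$ is geometric with ratio $2^{-\alpha}$. Substituting $\eps_*$ gives the result. \qed

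\subsection{Two lemmas on flat measures}

Let $\pi$ be finitely supported and $(\kappa,\omega)$--flat, with $\omega\le1/2$. Define
\[
q(x)=\min\{t\ge0:\ \pi(B(x,t))>\omega\}.
\]

\begin{lemma}\label{lem:norm}
After a translation and a dilation of $\pi$, we have $q(0)=1$ and, for all $x$,
\begin{gather*}
q(x)\ge\max\{1,\|x\|-\kappa\},\\
\pi\{y:\|x-y\|<q(x)\}\le\omega,\qquad\pi\{y:\|x-y\|>\kappa q(x)\}\le\omega .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound on $\pi$ follows from the definition of $q$. The second holds because $q(x)$ is at least the radius $a>0$ given by flatness at $x$. The function $q$ is positive, $1$--Lipschitz and tends to infinity at infinity. It therefore attains a positive minimum, which we normalize to $q(0)=1$. Finally, $B(x,q(x))$ has mass greater than $\omega$, so it meets $B(0,\kappa)$.
\end{proof}

We call such a measure \emph{normalized}, and write $\pi_0$ for $\pi$ conditioned on $B(0,\kappa)$. Thus $\pi_0\le\pi/(1-\omega)$.

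Suppose that a compactly supported measure is $(\kappa_1,\omega)$--flat, with inner radii $a$ bounded away from zero. For any $\kappa>\kappa_1$, rounding it to a fine grid gives a finitely supported $(\kappa,\omega)$--flat measure. Such measures may therefore be used to prove lower bounds on $N(\kappa)$ that are continuous in $\kappa$. Note also that $N(\kappa)\ge1$ always.

\begin{lemma}\label{lem:univ}
For every norm, $\bigl(\frac{\kappa-1}2\bigr)^D\le N(\kappa)\le CD^3\bigl(\frac{\kappa+1}2\bigr)^D$.
\end{lemma}

\begin{proof}
Normalize volume so that $B(0,1)$ has volume $1$. For the lower bound, let $y$ be uniform on $B(0,1)$ and take $a=(1+\|x\|)/\kappa$. We always have $\|x-y\|\le\kappa a$. If $\|x-y\|<a$, then $\kappa\|x-y\|<2+\|x-y\|$, and this has probability at most $(2/(\kappa-1))^D$.

For the upper bound, let $\pi$ be normalized. We may assume that $\omega\le1/(4e^2)$. Put $V=((\kappa+1)/2)^D$.

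\step{First} If $q(x)\le t$ and $q(x')\le t$, then $B(x',t)$ meets $B(x,\kappa t)$. The set $H_t=\{q\le t\}$ thus has diameter at most $(\kappa+1)t$. By the Brunn--Minkowski inequality,
\[
\mathrm{vol}(H_t)\le\mathrm{vol}\bigl((H_t-H_t)/2\bigr)\le Vt^D .
\]
Let $m=D\ln(1/\omega)$ and
\[
F_t(x)=\sum_y\pi(y)\min\bigl\{1,(t/\|x-y\|)^m\bigr\}.
\]
The points at distance more than $e^{1/D}t$ from $x$ contribute less than $\omega$ to this sum. Hence $\{F_t\ge2\omega\}\subset H_{e^{1/D}t}$. This set has volume at most $eVt^D$, and it is empty for $t=1/e$.

\step{Second} Let $Y\sim\pi$, let $U$ be independent and uniform on $B(0,1)$, and set $Z_t=F_t(Y+tU)$. The density of $Y+tU$ is $\pi(B(x,t))/t^D\le F_t(x)/t^D$. Therefore
\begin{equation}\label{eq:band}
\P\{2\omega\le Z_t\le2e\omega\}\le2e^2\omega V .
\end{equation}
We have $Z_{1/e}<2\omega$. On the event $\|Y\|\le\kappa$, whose probability is at least $1/2$, we also have $Z_{2\kappa m}\ge\frac12(1+1/m)^{-m}\ge2e\omega$.

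Moreover, $\ln Z_t$ is $2m$--Lipschitz in $\ln t$. Indeed, for each $y$, the function $w=\|U+(Y-y)/t\|$ satisfies
\[
|dw/d\ln t|\le\|Y-y\|/t\le w+1\le2w\qquad\text{whenever }w\ge1 .
\]
So crossing the band in \eqref{eq:band} takes logarithmic time at least $1/(2m)$. Integrating \eqref{eq:band} against $dt/t$ over $[1/e,2\kappa m]$ gives
\[
\frac1{4m}\le2e^2\omega V\bigl(1+\ln(2\kappa m)\bigr).
\]
Thus $1/\omega\le C(D\ln(1/\omega))^{3/2}V$. This yields first $\ln(1/\omega)\le CD$, and then $1/\omega\le CD^3V$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:char} and~\ref{th:all} (arbitrary norms)}

Theorem~\ref{th:all} follows from Theorem~\ref{th:char} and Lemma~\ref{lem:univ}. We prove Theorem~\ref{th:char}, starting with the upper bound.

\step{First} We construct a search. Let
\[
\eta=\frac1{3D},\quad\lambda=(1+\eta)\kappa,\quad\kappa'=\Bigl(1+\frac1D\Bigr)\kappa,\quad
\omega=\frac1{2N(\kappa')},\quad\sigma=\frac{\eta\theta}4 .
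\]
Start with a $\sigma$--net $S\subset B(0,1)$ of size at most $(3/\sigma)^D$. As long as $S$ is nonempty, its uniform measure $\pi$ is not $(\kappa',\omega)$--flat. Choose $x$ at which flatness fails, and let $t$ be the smallest radius with $\pi(B(x,t))\ge\omega/2$.
\begin{itemize}
\item If $t\le\theta/2$, list $x$ and delete from $S$ the points of $B(x,t)$.
\item Otherwise make the test $(x,t+\sigma)$. On ``far'', delete the points of $B(x,t)$. On ``near'', delete the points outside $B(x,\kappa't)$.
\end{itemize}
In the second case, the mass outside $B(x,\kappa't)$ exceeds $\omega/2$ by the choice of $x$. Each step thus deletes a fraction at least $\omega/2$ of $S$, and there are at most $Q=CD^2N(\kappa')$ steps. In the second case we also have $(\kappa'-1)t\le2$, because $S$ has diameter at most $2$. So $\|x\|\le1+t\le3D$ in both cases.

Suppose that the answers are $\lambda$--correct, and let $y^\circ$ be a net point within $\sigma$ of the hidden point. The answer ``far'' implies $\|x-y^\circ\|>t$. The answer ``near'' implies
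\[
\|x-y^\circ\|\le\lambda(t+2\sigma)\le\lambda(1+\eta)t\le\kappa't .
\]
Hence $y^\circ$ can only be deleted in a listing step, and the point then listed is within $\theta/2+\sigma\le\theta$ of the hidden point.

We have built a search with $\Lambda=3D$ and $\tau=\theta/2$. For this search, $\xi\ge c/D$ and $\bar Q\le CD^3N(\kappa')$, and $\ln\bar Q\le CD$ by Lemma~\ref{lem:univ}. Theorem~\ref{th:ldt} gives the upper bound.

\step{Second} We construct difficult environments. Assume that $\kappa>1$ and $B(0,2\delta)\subset\cX$. Let $g$ be either of the functions
\[
g_1(x)=\|x\|+\kappa,\qquad g_2(x)=\min\{\|x\|+\kappa,\ \kappa q(x)\},
\]
where $q$ comes from a normalized flat measure. In both cases $g\ge1$. For $y\in B(0,\kappa)$, let $u_y(x)$ be the point of the interval $[\|x-y\|,\kappa\|x-y\|]$ closest to $g(x)$.

Put $L=2\kappa^2/(\kappa-1)$. If $\|x\|+\kappa\ge L$, then $\kappa(\|x\|-\kappa)\ge\|x\|+\kappa$, and so $u_y(x)=g(x)=\|x\|+\kappa$. Otherwise both $u_y(x)$ and $g(x)$ are at most $L$. Hence
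\begin{equation}\label{eq:diff}
|u_y^\alpha-g^\alpha|\le L^\alpha\,\mathbb I_{\{u_y\ne g\}} .
\end{equation}
For $r>0$ and $\eps=br^\alpha$, consider Bernoulli rewards with means
\[
f_y(x)=\tfrac12-\min\bigl\{\tfrac14,\ \eps\,u_y(x/r)^\alpha\bigr\}.
\]
This environment has the unique maximizer $ry$, and it belongs to $\cF$ as soon as $\kappa r\le\delta$. Below, $\eps$ tends to $0$ as $n\to\infty$, and we take $n$ large.

Fix a strategy. Let $\P_y$ be the law of the history under $f_y$, and $\P_g$ its law when $u_y$ is replaced by $g$. Let $T_y$ count the rounds with $u_y(X_t/r)\ne g(X_t/r)$. All means lie in $[1/4,1/2]$, so \eqref{eq:diff} and the chain rule give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\P_g,\P_y)\le6\eps^2L^{2\alpha}\,\E_g[T_y],\qquad
\mathrm{KL}(\P_y,\P_g)\le6\eps^2L^{2\alpha}n .
\end{equation}

\step{Third} Take $g=g_1$ and $6\eps^2L^{2\alpha}n=(D\ln2)/4$. Let $y$ be uniform on a maximal subset of $B(0,\kappa)$ with mutual distances greater than $\kappa/2$. This set has at least $2^D$ points.

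By \eqref{eq:kl}, the mutual information between $y$ and the history is at most $(D\ln2)/4$. Fano's inequality gives
\[
\P\{\|X_t/r-y\|\le\kappa/4\}\le\frac14+\frac1D\le\frac34
\]
for each $t$. The average regret is thus at least $4^{-\alpha-1}n\eps\ge cL^{-\alpha}\sqrt{Dn}$. This also settles the case $N(\kappa)\le16$.

\step{Fourth} Let $\pi$ be normalized with $\omega\le1/16$. Take $g=g_2$, $y\sim\pi_0$ and $\eps=L^{-\alpha}/(12\sqrt{\omega n})$.

If $q(x)\le\|x-y\|\le\kappa q(x)$, then $u_y(x)=g(x)$. By Lemma~\ref{lem:norm}, the average of $\E_g[T_y]$ over $y$ is therefore at most $3\omega n$. By \eqref{eq:kl} and the inequalities of Pinsker and Jensen, the average of $\E_y[T_y]$ is at most
\[
3\omega n+3n\eps L^\alpha\sqrt{\omega n}\le n/2 .
\]
Each round not counted by $T_y$ costs at least $\eps$. The average regret is thus at least $L^{-\alpha}\sqrt{n/\omega}/24$. Taking the supremum over flat measures concludes the proof. \qed

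\subsection{Proof of Theorem~\ref{th:ext} (the two extremes)}

\textbf{Part (a).} For $\kappa<3$, apply Theorem~\ref{th:ldt} to Example~\ref{ex:sup} with $\lambda=(\kappa+3)/2$. The lower bound $cD$ is part of Theorem~\ref{th:char}.

For $\kappa\ge3$, consider the uniform measure on $\{-1,1\}^D$. Given $x$, at most one vertex is at distance less than $1$ from $x$. If $a\ge1$ is the smallest of the other distances, then they all lie in $[a,a+2]\subset[a,3a]$. Hence $N(\kappa)\ge2^D$.

\medskip\noindent\textbf{Part (b).} Let $s=\lceil35/(\kappa-1)\rceil$, $\rho^2=s/5$ and $M=\lfloor e^{c_0D/s}\rfloor$, where $c_0$ is a small absolute constant. By Theorem~\ref{th:char}, it suffices to find a norm with $N(\kappa)\ge\max\{1,M/(2s)\}$. We may assume that $M>2s$.

\step{First} We use the restricted isometry property of random matrices \cite{BDDW}. For an absolute constant $C$, if $D\ge Cs\ln M$, there are $y_1,\dots,y_M\in\R^D$ such that the Gram matrix of any $s+1$ or fewer of them has its spectrum in $[3/4,5/4]$. It follows that
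\begin{equation}\label{eq:few}
|v|\le\rho\quad\Longrightarrow\quad\#\{j:\ |\ip v{y_j}|>1/2\}<s ,
\end{equation}
since $s$ such indices would give $s/4<\frac54\rho^2=s/4$. Define
\[
K=\bigl\{\phi:\ |\phi|\le\rho,\ \max_j|\ip\phi{y_j}|\le1\bigr\},\qquad
\|x\|=\max_{\phi\in K}\ip\phi x .
\]
Then $\|x-y_i\|\le1+\|x\|$ for all $i$. We show that, for each $x$, we have $\|x-y_i\|\ge(1+\|x\|)/\kappa$ for all but $2s$ indices $i$. The uniform measure on the $y_i$ is then $(\kappa,2s/M)$--flat, as required.

\step{Second} Let $\phi\in K$ attain $\|x\|$, and let $A=\{j:|\ip\phi{y_j}|>1/2\}$. The optimality conditions give
\[
x=\mu\phi+\sum_{j\in A}\beta_jy_j,\qquad\mu\ge0,\qquad\|x\|=\mu\rho^2+\sum_{j\in A}|\beta_j| .
\]
Let $P$ be the orthogonal projection onto $\{y_j:j\in A\}^\perp$. By \eqref{eq:few}, all but $2s$ indices $i$ satisfy $i\notin A$ and $|\ip{P\phi}{y_i}|\le1/2$. Fix such an index.

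For $j\notin A\cup\{i\}$, the Gram matrix of $(Py_i,Py_j)$ is a Schur complement in the Gram matrix indexed by $A\cup\{i,j\}$. Its spectrum therefore lies in $[3/4,5/4]$. Consequently, $w=Py_i/|Py_i|^2$ satisfies
\[
|w|^2\le\tfrac43,\qquad|\ip w\phi|\le\tfrac23,\qquad|\ip w{y_j}|\le\tfrac13\quad\text{for }j\notin A\cup\{i\}.
\]
In addition, $\ip w{y_i}=1$, and $\ip w{y_j}=0$ for $j\in A$.

\step{Third} Let $\phi'=\phi-(1+\ip\phi{y_i})w$. The coefficient $1+\ip\phi{y_i}$ lies in $[1/2,3/2]$, so
\[
\ip{\phi'}{y_i}=-1,\quad\max_j|\ip{\phi'}{y_j}|\le1,\quad|\phi'|^2\le\rho^2+5,\quad
\ip{\phi'}x\ge\|x\|-\mu .
\]
Thus $\phi'/\sqrt{1+5\rho^{-2}}$ belongs to $K$. Since $\mu\le\rho^{-2}\|x\|$ and $\rho^2\ge7$,
\[
\|x-y_i\|\ge\frac{1-\rho^{-2}}{\sqrt{1+5\rho^{-2}}}\,(1+\|x\|)\ge\frac{1+\|x\|}{1+7\rho^{-2}}\ge\frac{1+\|x\|}\kappa .
\]
This concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:euc} (Euclidean norm)}

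We prove that, for $\kappa>1$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:N2}
\chi^{D-1}\le N(\kappa)\le C_\gamma(\kappa-1)^{-C_\gamma}\chi^{(1+\gamma)^2D},
\end{equation}
where $C_\gamma$ depends only on $\gamma$ and $\kappa_0$. The theorem then follows from Theorem~\ref{th:char}, after renaming $\gamma$. Indeed, replacing $\kappa$ by $(1+1/D)\kappa$ makes $\kappa-1$ at least $1/D$, and multiplies $\chi$ by at most $1+1/D$.

\medskip\noindent\textbf{Lower bound.} Let $y$ be uniform on the unit sphere, and set $h=(\kappa^2-1)/(\kappa^2+1)$ and $a^2=(1-h)(1+|x|^2)$. Then $\kappa^2a^2=(1+h)(1+|x|^2)$. Since $|x-y|^2=1+|x|^2-2\ip xy$, the event $|x-y|\notin[a,\kappa a]$ implies $|\ip xy|>h|x|$. Its probability is at most
\[
\frac{\int_h^1(1-u^2)^{(D-3)/2}\,du}{\int_0^1(1-u^2)^{(D-3)/2}\,du}\le(1-h^2)^{(D-1)/2}=\chi^{-(D-1)},
\]
as the substitution $u^2=h^2+(1-h^2)v^2$ in the numerator shows.

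\medskip\noindent\textbf{Upper bound.} Let $\pi$ be normalized, with $\omega\le1/2$. We first show that two reweightings of $\pi_0$ must have close means unless one of them is very concentrated. We then construct two reweightings whose means are far apart, and bound their concentration.

Put $R=2\kappa$, $T_0=2\ln\chi$ and $T=(1+\gamma)T_0$. Note that $4(e^{T_0}-1)=(\kappa-1/\kappa)^2$. The parameters $\eta\in(0,1/8]$ and $K,\varrho>0$ are chosen in the last step.

For a probability measure $\nu$ on the support of $\pi_0$, write $m$ for its mean and $s^2=\sum_y\nu(y)|y-m|^2$. We have $|y-m|\le R$ on this support. Call $\nu$ \emph{diffuse} if $\nu(A)\le\eta$ whenever $\pi(A)\le\omega$.

\step{First} We claim that any two diffuse measures $\nu,\nu'$ satisfy
\begin{equation}\label{eq:close}
s^2,\,s'^2\ge1-\eta,\qquad|m-m'|^2\le\bigl(4(e^{T_0}-1)+C\eta\bigr)\min\{s^2,s'^2\}.
\end{equation}
By Lemma~\ref{lem:norm}, $|x-y|\le q(x)+2\kappa\le3\kappa q(x)$ on the support of $\pi_0$. The same lemma and diffuseness then give, for all $x$,
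\[
(1-\eta)\,q(x)^2\le\sum_y\nu(y)|x-y|^2=|x-m|^2+s^2\le(1+9\eta)\,\kappa^2q(x)^2 .
\]
Taking $x=m$ proves the first claim. With $k^2=\kappa^2(1+9\eta)/(1-\eta)$, we also obtain
\[
|x-m|^2+s^2\le k^2\bigl(|x-m'|^2+s'^2\bigr)\qquad\text{for all }x.
\]
By symmetry assume that $s'\le s$, and choose $x=(k^2m'-m)/(k^2-1)$. Then
\[
\frac{k^2}{k^2-1}\,|m-m'|^2\le k^2s'^2-s^2\le(k^2-1)s'^2 .
\]
Since $(k-1/k)^2\le(\kappa-1/\kappa)^2+C\eta$, this proves \eqref{eq:close}.

\step{Second} We define two processes. Let $\beta^2=K/T$. Given $\nu$, put
\[
u(y)=\frac{y-m}{\max\{|y-m|,\varrho\}},\qquad
v(y)=\bigl(\sqrt D\,u(y),\ \beta|y-m|^2\bigr)\in\R^{D+1},
\]
and $\bar v=\sum_y\nu(y)v(y)$. Let $W$ be a standard Brownian motion in $\R^{D+1}$, and let $\nu_t$ solve
\[
d\nu_t(y)=\nu_t(y)\,\ip{v_t(y)-\bar v_t}{dW_t},\qquad\nu_0=\pi_0 .
\]
This is a finite system whose coefficients are Lipschitz on the simplex. It preserves positivity and total mass, so it has a unique strong solution. Let $\nu'_t$ be the solution driven by $-W$. The two processes have the same law, and primes refer to the second one.

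Let $A_t=\sum_y\nu_t(y)(y-m_t)u_t(y)^{\top}$ and $a_t=\operatorname{tr}A_t$. Let $V_t$ be the variance of $|y-m_t|^2$ under $\nu_t$. It\^o's formula gives
\begin{align*}
dm_t&=\sum_y\nu_t(y)(y-m_t)\ip{v_t(y)}{dW_t},\\
d(s_t^2)&=\sum_y|y-m_t|^2\,d\nu_t(y)-d[m]_t ,
\end{align*}
where $[m]$ is the sum of the quadratic variations of the coordinates of $m$.

The first $D$ columns of the diffusion matrix of $m$ form $\sqrt DA_t$. Those of $m-m'$ form $\sqrt D(A_t+A'_t)$. Since $D\|A\|_{\mathrm{HS}}^2\ge(\operatorname{tr}A)^2$ for every $D\times D$ matrix,
\begin{equation}\label{eq:qv}
d[m]_t\ge a_t^2\,dt,\qquad\E|m_T-m'_T|^2\ge\E\int_0^T(a_t+a'_t)^2\,dt .
\end{equation}

\step{Third} We use the last coordinate of $v$ to show that $a_t$ is close to $s_t$. The coefficient of the last coordinate of $dW_t$ in $d(s_t^2)$ is $\beta V_t$. The process $(R^2-s_t^2)^2$ thus has drift at least $\beta^2V_t^2$. As it takes values in $[0,R^4]$,
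\[
\frac1T\,\E\int_0^TV_t^2\,dt\le\frac{R^4}K .
\]
Next, $0\le a_t\le s_t$ and $a_t\ge\sum_y\nu_t(y)|y-m_t|-\varrho$. Hence
\[
s_t-a_t\le\varrho+\sum_y\nu_t(y)\bigl|s_t^2-|y-m_t|^2\bigr|^{1/2}\le\varrho+V_t^{1/4}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:err}
\cE:=\E\int_0^T(s_t^2-a_t^2)\,dt\le2RT\bigl(\varrho+(R^4/K)^{1/8}\bigr).
\end{equation}

\step{Fourth} We show that the two means separate. By \eqref{eq:qv}, the drift of $e^ts_t^2$ is at most $e^t(s_t^2-a_t^2)$. Writing $\E_t$ for the expectation given $W$ up to time $t$, we get
\[
\E_t[s_T^2]\le e^{t-T}s_t^2+\E_t\int_t^T(s_r^2-a_r^2)\,dr ,
\]
and likewise for $s'$. The quantity $w=\E\min\{s_T^2,s_T'^2\}$ therefore satisfies
\[
w\le e^{t-T}\,\E\min\{s_t^2,s_t'^2\}+2\cE\qquad\text{for all }t\le T.
\]
Since $(a_t+a_t')^2\ge4\min\{a_t^2,a_t'^2\}$, the second part of \eqref{eq:qv} now gives
\begin{equation}\label{eq:far}
\E|m_T-m'_T|^2\ge4\int_0^T\E\min\{s_t^2,s_t'^2\}\,dt-8\cE\ge4(e^T-1)w-8e^T\cE .
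\end{equation}

\step{Fifth} We show that $\nu_T$ is likely to be diffuse if $\omega$ is small. Let
\[
J=DT+KR^4,\qquad\zeta=\eta^2/4,\qquad L=\zeta^{-1}\exp\Bigl(J/2+\sqrt{2J\ln(1/\zeta)}\Bigr).
\]
For every $y$ we have $\int_0^T|v_t(y)|^2dt\le J$. Put $dZ_t=dW_t+\bar v_t\,dt$. Solving the equation for $\nu$ gives $\nu_T(y)/\pi_0(y)=\ell(y)/\bar\ell$, where
\begin{align*}
\ln\ell(y)&=\int_0^T\ip{v_t(y)}{dZ_t}-\frac12\int_0^T|v_t(y)|^2dt,\\
\ln\bar\ell&=\int_0^T\ip{\bar v_t}{dW_t}+\frac12\int_0^T|\bar v_t|^2dt .
\end{align*}
Since $\E[1/\bar\ell]=1$, we have $\P\{\bar\ell<\zeta\}\le\zeta$.

Let $\mathbb Q_y$ have density $\nu_T(y)/\pi_0(y)$ with respect to $\P$. By Girsanov's theorem, $Z_t-\int_0^tv_r(y)\,dr$ is a Brownian motion under $\mathbb Q_y$. So $\ln\ell(y)$ is at most $J/2$ plus a $\mathbb Q_y$--martingale with quadratic variation at most $J$. The exponential martingale inequality gives $\mathbb Q_y\{\ell(y)>\zeta L\}\le\zeta$. As $\sum_y\pi_0(y)\mathbb Q_y=\P$,
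\[
\E\,\nu_T\{y:\nu_T(y)>L\pi_0(y)\}=\sum_y\pi_0(y)\,\mathbb Q_y\{\ell(y)>L\bar\ell\}\le2\zeta .
\]
By Markov's inequality, the mass inside the expectation is at most $\eta/2$ with probability at least $1-\eta$. On that event, $\nu_T(A)\le\eta/2+2L\pi(A)$ for all $A$. Hence, if $\omega\le\eta/(4L)$, each of $\nu_T$ and $\nu'_T$ is diffuse with probability at least $1-\eta$.

\step{Sixth} Suppose that $\omega\le\eta/(4L)$. Then \eqref{eq:close} yields $w\ge(1-\eta)(1-2\eta)\ge1/2$ and
\[
\E|m_T-m'_T|^2\le\bigl(4(e^{T_0}-1)+C\eta\bigr)w+2\eta R^2 .
\]
Comparing with \eqref{eq:far}, we find
\[
\gamma T_0\le e^T-e^{T_0}\le C_1(\eta+\cE),
\]
where $C_1$ depends only on $\kappa_0$ and may be taken larger than $3T_0$.

Choose $\eta=\gamma T_0/(3C_1)$. By \eqref{eq:err}, we can choose $K$ and $\varrho$, depending only on $\gamma$ and $\kappa_0$, so that $\cE\le\eta$. The last display is then false. With these choices we must therefore have $1/\omega<4L/\eta$.

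Finally,
\[
\ln L\le(1+\gamma)\frac J2+\Bigl(1+\frac1\gamma\Bigr)\ln\frac1\zeta,\qquad
\frac J2=(1+\gamma)D\ln\chi+\frac{KR^4}2,
\]
and $T_0\ge c(\kappa-1)^2$. This proves \eqref{eq:N2}. \qed

\subsection{Proof of Theorem~\ref{th:lp} ($\ell_p$ norms)}

Write $\eps=\kappa-1$, and let constants depend on $p$. By Theorem~\ref{th:char}, it suffices to show that $N(\kappa)\ge\frac14e^{c\eps^pD}$ for $\kappa\le2$, and that $N(\kappa)\le CD^3e^{C\eps^pD}$ for $\kappa\le3$.

\step{First} Let $y$ be uniform on the unit ball of $\ell_p$. By the Gromov--Milman inequality \cite{GM,ABV}, a $1$--Lipschitz function of $y$ deviates from its median by more than $t$ with probability at most $4e^{-ct^pD}$.

For each $x$, the median $\mu$ of $\|x-y\|$ is at least $1/2$, by comparison of volumes. With $t=\eps/6$ we have $\mu+t\le\kappa(\mu-t)$ and $\mu-t\ge1/3$. This proves the lower bound.

\step{Second} Let $I$ be a block of coordinates. For a unit vector $u$ supported on $I$, put $F_u(y)=\|y+u\|^p-\|y-u\|^p$. Let $y,y'\in B(0,\kappa)$, and let $h$ be the restriction of $y-y'$ to $I$. With $\psi(s)=s|s|^{p-2}$ and $z=y'+t(y-y')$,
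\[
F_u(y)-F_u(y')=p\int_0^1\sum_{j\in I}h_j\bigl(\psi(z_j+u_j)-\psi(z_j-u_j)\bigr)\,dt .
\]
Since $\psi'$ is even and nondecreasing on $[0,\infty)$, we have $\psi(s+a)-\psi(s-a)\ge2a^{p-1}$ for all $a\ge0$. For $h\ne0$ and $u=h/\|h\|$, the right-hand side is thus at least $2p\|h\|$. By H\"older's inequality, it is also a $C\|h\|$--Lipschitz function of $u$.

There is therefore a fixed net of at most $C^{|I|}$ unit vectors with the following property: for all $y,y'\in B(0,\kappa)$, some $u$ in the net satisfies $F_u(y)-F_u(y')\ge\|h\|$.

\step{Third} Split the coordinates into $J\le D$ blocks of size at most $2D/J$. Let $\cQ$ consist of all vectors $\pm u$ from the corresponding nets. Given a normalized flat measure $\pi$, let
\[
S=\bigl\{y\in B(0,\kappa):\ q(x)\le\|x-y\|\le\kappa q(x)\text{ for all }x\in\cQ\bigr\}.
\]
By Lemma~\ref{lem:norm}, $\pi(S)\ge1-(2|\cQ|+1)\omega$. For $y,y'\in S$ and $u\in\cQ$ we have $|F_u(y)-F_u(y')|\le C_2\eps$, for some constant $C_2$. By the second step, $S$ has diameter at most $C_2\eps J^{1/p}$.

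If $2C_2\eps>1$, the desired bound follows from Lemma~\ref{lem:univ}. Otherwise take $J=\min\{D,\lfloor(2C_2\eps)^{-p}\rfloor\}$. Then $S$ lies in a ball of radius $1/2$, and $q\ge1$ forces $\pi(S)\le\omega$. Hence
\[
1/\omega\le2|\cQ|+2\le CDe^{C\eps^pD},
\]
which concludes the proof. \qed

\end{document}
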